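\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\eps}{\varepsilon}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Opt}{\mathit{Opt}}
\newcommand{\Alg}{\mathit{Alg}}

\title{Online Allocation with Bid Spikes:\\ When Mixing Adversarial and Stochastic Algorithms Stops Helping}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Esfandiari, Korula and Mirrokni showed that an online allocation algorithm can follow a traffic forecast and still profit from an adversarial spike of extra items. We determine how far this extends to spikes that may also raise the bids on forecast items. Let $\lambda$ be the ratio of the forecast optimum to the true optimum. Like them, we assume small bids and long inputs. Our algorithms are also given $\lambda$ and see the type of each item.

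For weighted budgeted allocation we find the optimal competitive ratio for every $\lambda$. It equals $1-1/e$ for $\lambda\le\frac{e-2}{e-1}\approx0.418$, so ignoring the forecast is optimal there. It equals $\lambda$ for $\lambda\ge\frac e{e+1}\approx0.731$, so ignoring the spike is optimal there. Mixing helps only in between. The second threshold is the same for unweighted instances, and we find the entire unweighted curve when the adversary also chooses the arrival order. As a byproduct, we obtain the optimal weighted ratio, in terms of the same $\lambda$, for spikes that only add items. There the second threshold is $4/5$.
\end{abstract}

\section{Introduction}

In online budgeted allocation, also called the AdWords problem, a set $Y$ of agents with capacities $c_j$ is known in advance and items arrive one by one. Item $i$ reveals weights, or bids, $w_{i,j}\ge0$. Giving it to agent $j$ earns $w_{i,j}$ and uses that much of the agent's capacity. When bids are small relative to capacities, the optimal competitive ratio on adversarial input is $1-1/e$, and the Balance algorithm attains it~\cite{KVV,KP,MSVV,BJN}. On long stochastic inputs the ratio approaches $1$~\cite{DH}.

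Esfandiari, Korula and Mirrokni~\cite{EKM} interpolate between these cases. In their \emph{Robust Budgeted Allocation} problem, a known number of items is drawn from a known distribution, and an adversary inserts further items, which form a \emph{traffic spike}. Suppose the drawn items account for a fraction $\lambda$ of the optimum. For unweighted instances they obtain the ratio $\lambda+(1-\lambda)^2(1-1/e)$, and for weighted instances a numerically computed curve. They also show that no algorithm beats
\[
h(\lambda)=1-(1-\lambda)e^{-(1-\lambda)}.
\]
Kumar, Purohit, Schild, Svitkina and Vee~\cite{KPSSV} later attained $h$ for fractional unweighted matching. Ignoring the spike gives $\lambda$, and ignoring the forecast gives $1-1/e$. The function $h$ exceeds both for all $0<\lambda<1$, so in that setting mixing the two strategies always pays.

These results require the spike to leave the forecast items unchanged. But an event that brings new traffic may also lead advertisers to bid more on ordinary queries, or to bid on queries they used to skip. Such changes leave every planned allocation available and can only increase the optimum. Can the guarantees above be extended to cover them?

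\paragraph{Our Model and Results.}
We let the adversary add items and also raise the weights of drawn items, including weights that were zero. We call this a \emph{bid spike}. Following~\cite{KPSSV}, we let $\lambda$ be the forecast optimum divided by the true optimum. Draws arrive either in \emph{i.i.d.\ order}, as in~\cite{EKM}, or in a \emph{free order} chosen by the adversary, as in~\cite{KPSSV}. We keep the small-bid and long-input assumptions of~\cite{EKM}. Our algorithms see each item's type and, unlike those of~\cite{EKM}, are given $\lambda$. Our hardness results hold for all randomized algorithms with this information.

For \emph{weighted} instances, in either order, the optimal ratio is
\begin{equation}\label{eq:Rw}
R_w(\lambda)=
\begin{cases}
1-1/e & \text{if }\lambda\le\frac{e-2}{e-1},\\[2pt]
\lambda+(1-\lambda)q & \text{if }\frac{e-2}{e-1}<\lambda<\frac e{e+1},\\[2pt]
\lambda & \text{if }\lambda\ge\frac e{e+1},
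\end{cases}
\end{equation}
where $q\in(0,1/e)$ solves $1-q+q\ln q=\frac{\lambda}{e(1-\lambda)}$ (Theorems~\ref{thm:algw} and~\ref{thm:hardw}). Outside the middle range, one of the two trivial strategies is optimal.

For \emph{unweighted} instances, raising a bid means adding an edge. In free order the optimal ratio is
\begin{equation}\label{eq:Ru}
R_u(\lambda)=1-(1-\lambda)e^{-r},
\qquad\text{where}\qquad
\frac\lambda{1-\lambda}=e\,(1-r)\,r^{r/(1-r)},
\end{equation}
with $r=1$ at $\lambda=0$ and $r=0$ for $\lambda\ge\frac e{e+1}$ (Theorems~\ref{thm:algu} and~\ref{thm:hardu}). In i.i.d.\ order the optimal unweighted ratio is also exactly $\lambda$ for $\lambda\ge\frac e{e+1}$ (Theorem~\ref{thm:iid}). In particular, a spike can multiply the optimum by $1+1/e$ while no online algorithm earns any constant fraction of the increase. For smaller positive $\lambda$ we show that the unweighted i.i.d.\ ratio is at least $R_u(\lambda)$ and strictly below $h(\lambda)$, but we do not determine it.

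The same tools give the optimal weighted ratio $R_0(\lambda)$ when the adversary only adds items (Theorem~\ref{thm:add}). For weighted instances our $\lambda$ can exceed the parameter of~\cite{EKM}, so $R_0$ and $R_w$ are not directly comparable with their weighted curve. Table~\ref{tab} summarizes the four settings.

\begin{table}[t]
\centering
\begin{tabular}{llcccl}
\hline
Setting & Ratio & $\lambda=0.4$ & $0.6$ & $0.75$ & Equals $\lambda$ when\\
\hline
Added items, unweighted \cite{EKM,KPSSV} & $h$ & .671 & .732 & .805 & $\lambda=1$\\
Added items, weighted & $R_0$ & .665 & .712 & .766 & $\lambda\ge4/5$\\
Bid spikes, unweighted, free order & $R_u$ & .639 & .668 & .750 & $\lambda\ge e/(e+1)$\\
Bid spikes, weighted & $R_w$ & .632 & .663 & .750 & $\lambda\ge e/(e+1)$\\
\hline
\end{tabular}
\caption{Optimal ratios for known $\lambda$. The last three rows are proved in this paper.}
\label{tab}
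\end{table}

The main work is in the hardness results. We give each agent a price that evolves as a martingale, and bound every algorithm by the initial prices plus the surplus of the items at current prices. We then add edges to forecast items in a way that leaves their surplus unchanged. These edges help the offline optimum without increasing the bound. In the unweighted case, the agents that a forecast item joins in this way have the same price as its original agent. We arrange this with a Skorokhod embedding and a pipeline of staggered copies.

\subsection{Other Related Work}

\noindent\textbf{Augmentations.}
Immorlica, Singla and Waggoner~\cite{ISW} introduced an adversary who raises stochastic values, in the setting of prophet inequalities. Argue et al.~\cite{AGMS} extended that model to packing problems. Their benchmark is the optimum \emph{before} the increase, which in our problem one can match by following the forecast. We compete with the optimum after the increase.

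\smallskip\noindent\textbf{Allocation with partial predictions.}
Mahdian, Nazerzadeh and Saberi~\cite{MNS} combine Balance with untrusted advice. The coefficient $\theta(1-e^{-1/\theta})$ in our weighted guarantee is also their worst-case ratio. Later work studies the tradeoff between following advice and being robust to it~\cite{JM,SE,CJS,LMP}. Our forecast is instead a trusted lower bound, known from the start. Other models measure performance by the share of random-order demand~\cite{HJM} or of targeted traffic~\cite{MRSS}.

\smallskip\noindent\textbf{Techniques.}
Reserving capacity for the forecast and running Balance on the rest comes from~\cite{EKM,KPSSV}, and our analysis of it follows the primal-dual method of~\cite{BJN}. The triangular instance is due to~\cite{KVV}. Martingale multipliers are classical in stochastic programming~\cite{RW}. The martingales in our constructions are of the kind used in sharp maximal inequalities~\cite{HK} and in Skorokhod's two-point embedding (see~\cite{Obloj}).

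\section{Preliminaries and Techniques}

\subsection{Model}

A forecast $F=(D,f)$ consists of a distribution $D$ on finitely many types and an integer $f\ge3$. Type $t$ has probability $P_t>0$ and \emph{forecast weights} $\hat w_{t,j}\ge0$. A zero weight is a missing edge. Let $S$ be the multiset of $f$ independent draws from $D$, with their forecast weights.

The adversary must deliver every draw, but may give a draw of type $t$ any weights $w_{i,j}\ge\hat w_{t,j}$. It may also insert arbitrary \emph{added items}. A drawn item shows its type, and an added item may show any type or none. In \emph{i.i.d.\ order}, each draw is delivered before the next is made. In \emph{free order}, the adversary sees all draws and then orders the items. So i.i.d.\ order is a special case of free order. The adversary does not see the algorithm's coins or decisions.

Let $I$ be the delivered sequence, and let $\Opt(\cdot)$ be the value of the best fractional allocation. An instance is \emph{unweighted} if all nonzero weights, forecast or actual, are equal.

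\begin{definition}
An instance is \emph{$\lambda$-accurate} if $\E[\Opt(S)]\ge\lambda\,\E[\Opt(I)]$. We write $\delta=1-\lambda$.
\end{definition}

The parameter in~\cite{EKM} is the largest share of an optimal solution that comes from drawn items. Without raised bids this share is at most $\E[\Opt(S)]/\E[\Opt(I)]$, and they show that equality holds in the unweighted case.

\begin{definition}
A ratio $R$ is \emph{attainable} at $\lambda$ if for every small $\eps>0$ some randomized online algorithm has $\E[\Alg]\ge(R-O(\eps))\,\E[\Opt(I)]$ on all $\lambda$-accurate instances that satisfy
\[
w_{i,j}\le\eps^3c_j\quad\text{(small bids)}
\qquad\text{and}\qquad
fP_t\ge15\eps^{-2}\ln f\quad\text{(long input)}
\]
for all $i,j,t$.
\end{definition}

\subsection{From Forecasts to Lists}

We design our algorithms for a simpler \emph{list problem}. Items are divisible, and the algorithm is given a list $L$ of items with forecast weights. Every item of $L$ arrives, possibly with raised weights, and is recognized on arrival. Other items may be mixed in, and the order is arbitrary. The following reduction uses the expected-instance idea of~\cite{EKM}.

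\begin{lemma}\label{lem:list}
Suppose a deterministic algorithm for the list problem always earns at least $\alpha\Opt(L)+\beta\Opt(I)$, where $\alpha,\beta\in[0,1]$. Then $\alpha\lambda+\beta$ is attainable at $\lambda$ in free order. This remains true if both problems are restricted to unweighted instances, or to instances without raised bids.
\end{lemma}

\begin{proof}
Let $L$ have $\lfloor(1-\eps)fP_t\rfloor\ge(1-2\eps)fP_t$ items of each type $t$. Averaging the optimal allocations of $S$ and scaling down shows that $\Opt(L)\ge(1-2\eps)\E[\Opt(S)]$.

Identify an arriving item with an unused list item of the type it shows, if there is one and the item's weights are at least the forecast weights. When bids cannot be raised, require the weights to be equal. There are at most $f$ types, so by the Chernoff bound all of $L$ is used except with probability $f\cdot f^{-15/2}\le\eps$. If some list items are missing, imagine that they arrive at the end with their forecast weights. The list algorithm earns at most $\Opt(L)$ from them. Its expected value on the real input is therefore at least
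\[
\alpha\Opt(L)+\beta\,\E[\Opt(I)]-\eps\Opt(L).
\]
Since $\E[\Opt(I)]\ge(1-\eps)\Opt(L)$, this is at least $(\alpha\lambda+\beta-O(\eps))\E[\Opt(I)]$.

To make the allocation integral, offer item $i$ to agent $j$ with probability $1-\eps$ times the fraction assigned, independently across items. Discard the item if it does not fit. The weight offered to $j$ by the other items has mean at most $(1-\eps)c_j$ and variance at most $\eps^3c_j^2$. By Chebyshev's inequality, an offered item is discarded with probability at most $\eps^3/(\eps-\eps^3)^2=O(\eps)$.
\end{proof}

\subsection{Prices for Hard Instances}

We also describe hard instances with divisible items. Each item has a \emph{mass} and a weight vector $w$. Giving mass $m$ to agent $j$ earns and uses $mw_j$. An item is \emph{adjacent} to a set of agents if it has weight $1$ to each of them.

\begin{definition}
A \emph{script} is a random input with finitely many outcomes and a fixed number of rounds, each containing finitely many items. Each item is either added or a \emph{forecast item}. A forecast item has a type, and its weights are at least those of the type. The forecast mass of each type in each round is deterministic. The script is \emph{stationary} if the types have the same proportions in every round that contains forecast items.

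A \emph{price system} is a martingale $p^1,p^2,\dots$ in $[0,1]^Y$, with $p^1$ deterministic, for a filtration in which the items of round $\tau$ are known at time $\tau$. An item of mass $m$ in round $\tau$ has \emph{surplus} $m\max_jw_j(1-p^\tau_j)$. The \emph{cost} of the script is
\[
U=\sum_jc_jp^1_j+\E[\text{total surplus}].
\]
We write $V$ for the expected optimum of the script, and $V_S$ for the optimum of its forecast items at their forecast weights.
\end{definition}

\begin{lemma}\label{lem:price}
Given a script and a price system, no ratio above $U/V$ is attainable in free order at any $\lambda<V_S/V$. If the script is stationary, this also holds in i.i.d.\ order. If the script is unweighted, or raises no bids, then so do the hard instances.
\end{lemma}

\begin{proof}
Take a large integer $B$, and divide all weights by $B$. Replace each item of mass $m$ by $\lfloor Bm\rfloor$ \emph{slots}, each standing for one indivisible item with its weights. Let $D$ be proportional to the total forecast masses. Let $f=\sum_\tau\lfloor Bm_\tau\rfloor$, where $m_\tau$ is the forecast mass of round $\tau$.

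In free order, put each draw in the first empty slot of its type, and raise its weights to those of the slot. For a stationary script, make $\lfloor Bm_\tau\rfloor$ draws during round $\tau$ and place them in that round's slots in the same way. A draw that finds no slot is delivered with its forecast weights. This happens immediately in i.i.d.\ order, and in the last round in free order. All slots that receive no draw are delivered in their round as added items.

The expected number of draws without a slot is $O(\sqrt B)$, and each has weights $O(1/B)$. Hence, as $B\to\infty$, we have $\E[\Opt(S)]\to V_S$ and $\E[\Opt(I)]\to V$, and the expected total surplus tends to that of the script. For large $B$ the instance is $\lambda$-accurate and satisfies the small-bid and long-input conditions.

The draws and the algorithm's coins are independent of the script, so we may condition on them. Let $\xi_{i,j}$ be the algorithm's allocation and $\tau(i)$ the round of item $i$. Then
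\[
\Alg=\sum_{i,j}\xi_{i,j}w_{i,j}\bigl(1-p_j^{\tau(i)}\bigr)+\sum_{i,j}\xi_{i,j}w_{i,j}\,p_j^{\tau(i)}.
\]
The first sum is at most the total surplus. The weight given to $j$ in round $\tau$ is known at time $\tau$. So replacing $p_j^{\tau(i)}$ by the final price of $j$ does not change the expectation of the second sum. By the capacity constraints, that expectation is at most $\sum_jc_jp^1_j$.
\end{proof}

\begin{remark}\label{rem}
To rule out ratios above a continuous function $R$, it suffices to give, for each $\lambda\in(0,1)$, scripts with $V_S/V\ge\lambda-o(1)$ and $U/V\le R(\lambda)+o(1)$. One then applies Lemma~\ref{lem:price} to the scripts for slightly larger values of $\lambda$.

We can also \emph{pad} a script. Add an agent of capacity $C$ and price $0$, and a forecast type of mass $C$ adjacent only to it. Spread this type over the rounds in proportion to the other forecast mass. This adds $C$ to each of $V_S$, $V$ and $U$. Thus, if $V_S/V$ and $U/V$ both tend to $\lambda_0$ along a sequence of scripts, then no ratio above $\lambda$ is attainable at any $\lambda\ge\lambda_0$.
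\end{remark}

Our basic script is the \emph{triangle} $T(n,q)$, for $q\in(0,1]$. It has $n$ agents of capacity $1$, all initially \emph{active}. Let $n_0=\lceil qn\rceil$. While there are $k>n_0$ active agents, an added item of mass $1$ adjacent to them arrives, and then a uniformly random active agent \emph{retires}. Finally, an added item of mass $n_0$ arrives, adjacent to the remaining agents. The optimum fills every agent, by giving each unit item to the agent that retires after it.

Give price $n_0/k$ to each of the $k$ active agents, and price $0$ to retired agents. This is a martingale, since an active agent survives with probability $(k-1)/k$. The initial prices sum to $n_0$. As $n\to\infty$,
\begin{equation}\label{eq:tri}
\text{total surplus}=\sum_{k=n_0+1}^n\Bigl(1-\frac{n_0}k\Bigr)=(1-q+q\ln q)n+o(n),
\qquad U=(1+q\ln q)n+o(n).
\end{equation}

\section{Budgeted Allocation with Bid Spikes}

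All our algorithms for the list problem have the same form. We choose a feasible fractional allocation $\rho$ of $L$ at its forecast weights, using only edges of positive weight. We call it the \emph{reservation}, and let $x_j$ be the fraction of $c_j$ that it uses. We also choose a continuous, strictly increasing function $p:[0,1]\to(0,1]$ with $p(1)=1$. Each agent has a \emph{level}, which starts at $x_j$. When item $i$ arrives, we do the following.
\begin{enumerate}
\item If $i\in L$, give each agent $j$ with $\rho_{i,j}>0$ the fraction $\rho_{i,j}\hat w_{i,j}/w_{i,j}$ of it. This uses exactly the capacity reserved for $i$, and does not change the levels.
\item Let $\phi_i=1-\sum_j\rho_{i,j}$, with $\phi_i=1$ if $i\notin L$. Pour a fraction $\phi_i$ of the item continuously into the agents that maximize $w_{i,j}(1-p(\text{level of }j))$. Stop early if this maximum reaches $0$. Pouring $d\xi$ into $j$ raises its level by $w_{i,j}\,d\xi/c_j$.
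\end{enumerate}
Since $p(1)=1$, no level exceeds $1$. Let $z_j$ be the final level of $j$, and define
\[
\Gamma(x)=\int_x^1p(y)\,dy,\qquad u_i=\max_jw_{i,j}\bigl(1-p(z_j)\bigr).
\]

\begin{lemma}\label{lem:pour}
$\Alg\ge\sum_jc_j\bigl(x_j+\Gamma(x_j)-\Gamma(z_j)\bigr)+\sum_i\phi_iu_i$.
\end{lemma}

\begin{proof}
We have $\Alg=\sum_jc_jz_j$ and $z_j=x_j+\Gamma(x_j)-\Gamma(z_j)+\int_{x_j}^{z_j}(1-p)$. Levels never fall. So while item $i$ is poured, $\sum_jc_j\int_{x_j}^{\text{level of }j}(1-p)$ grows at rate at least $u_i$. If the pouring stops early, then $u_i=0$.
\end{proof}

In this section we fix an optimal allocation $\sigma$ of $L$ and reserve $\rho=(1-\theta)\sigma$, for some $\theta\in(0,1]$. Let $s_j$ be the fraction of $c_j$ used by $\sigma$, so that $x_j=(1-\theta)s_j$. Let $o_j$ be the fraction of $c_j$ used by an optimal allocation of $I$.

\begin{lemma}\label{lem:lin}
If $\sum_i\phi_iu_i\ge\sum_jc_jo_j\Gamma(z_j)-\kappa\Opt(L)$, then
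\[
\Alg\ge\Bigl(\int_0^{1-\theta}(1-p)-\kappa\Bigr)\Opt(L)+\Gamma(0)\Opt(I).
\]
\end{lemma}

\begin{proof}
Since $o_j\le1$, $\Gamma(x_j)\ge\Gamma(z_j)$, and $p$ is increasing,
\[
\Gamma(x_j)-\Gamma(z_j)+o_j\Gamma(z_j)\ \ge\ o_j\Gamma(x_j)\ \ge\ o_j\Gamma(0)-\int_0^{x_j}p\ \ge\ o_j\Gamma(0)-s_j\int_0^{1-\theta}p.
\]
Substitute this into Lemma~\ref{lem:pour}, and use $\sum_jc_js_j=\Opt(L)$ and $\sum_jc_jo_j=\Opt(I)$.
\end{proof}

Following $\sigma$ alone earns $\Opt(L)$, so $\lambda$ is always attainable. Balance attains $1-1/e$. It remains to treat the values of $\lambda$ where our curves exceed both.

\subsection{Unweighted Allocation with Bid Spikes}

\begin{theorem}\label{thm:algu}
For unweighted instances in either order, $R_u(\lambda)$ is attainable at every $\lambda\in[0,1]$.
\end{theorem}

Let $0<\lambda<\frac e{e+1}$. The function $e(1-r)r^{r/(1-r)}$ decreases from $e$ to $0$ on $(0,1)$, because its logarithm has derivative $\ln r/(1-r)^2$. So~\eqref{eq:Ru} defines a unique $r\in(0,1)$, and $R_u$ is continuous on $[0,1]$. Set
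\[
\theta=\frac{1-r}{\ln(1/r)},\qquad p_3=e^{-r},\qquad p_2=p_3\,e^{r/\theta-1},\qquad p_1=rp_3.
\]
These three prices will also define the matching hard instance.

\begin{lemma}\label{lem:id}
We have $r<\theta<1$ and $0<p_1<p_2<p_3<1$. Moreover,
\begin{align}
\delta(p_3-p_1)&=\lambda p_2,\label{eq:count}\\
\delta p_1\ln(p_3/p_1)+\lambda p_2\ln(p_3/p_2)&=\lambda p_2,\label{eq:mean}\\
\delta p_1\ln(1/p_1)+\lambda p_2\ln(1/p_2)&=\delta p_3.\label{eq:loss}
\end{align}
\end{lemma}

\begin{proof}
The bounds on $\theta$ follow from $1-r<\ln(1/r)<(1-r)/r$. The order of the prices then follows from $\ln(p_3/p_2)=1-r/\theta$ and $\ln(p_3/p_1)=(1-r)/\theta$. Since $e^{r/\theta}=r^{-r/(1-r)}$, equation~\eqref{eq:Ru} gives $\lambda p_2=\delta(1-r)p_3$, which is~\eqref{eq:count}. Hence the first term of~\eqref{eq:mean} equals $\lambda p_2r/\theta$, while the second equals $\lambda p_2(1-r/\theta)$. Finally, the left side of~\eqref{eq:loss} exceeds that of~\eqref{eq:mean} by $r(\delta p_1+\lambda p_2)=r\delta p_3$.
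\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:algu}]
Scale the common weight to $1$, and take
\[
p(x)=\begin{cases}p_3\,e^{(x-1+r)/\theta}&\text{if }x\le1-r,\\ e^{x-1}&\text{if }x\ge1-r.\end{cases}
\]
Then $p(0)=p_1$, $p(1-\theta)=p_2$ and $p(1-r)=p_3$. Define the increasing function
\[
G(u)=\theta u+(1-\theta)\min\{u,1-p_3\}.
\]
We have $G(1-p(x))=\Gamma(x)$. Indeed, both sides equal $1-p(x)$ for $x\ge1-r$, and both equal $1-p_3+\theta(p_3-p(x))$ for $x\le1-r$. So $G(u_i)\ge\Gamma(z_j)$ on every edge $(i,j)$. Summing over an optimal allocation gives $\sum_iG(u_i)\ge\sum_jc_jo_j\Gamma(z_j)$.

Let $\sigma_i=\sum_j\sigma_{i,j}$, with $\sigma_i=0$ for $i\notin L$. Then
\[
\phi_iu_i=\theta u_i+(1-\theta)(1-\sigma_i)u_i\ \ge\ G(u_i)-(1-\theta)(1-p_3)\sigma_i.
\]
Since $\sum_i\sigma_i=\Opt(L)$, Lemma~\ref{lem:lin} applies with $\kappa=(1-\theta)(1-p_3)$. Its two coefficients are
\[
\alpha=\int_0^{1-\theta}(p_3-p)=(1-\theta)p_3-\theta(p_2-p_1),
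\qquad
\beta=\Gamma(0)=1-p_3+\theta(p_3-p_1).
\]
Both lie in $[0,1]$, and $\alpha+\beta=1-\theta p_2$. By Lemma~\ref{lem:list} and~\eqref{eq:count}, we attain
\[
\lambda(\alpha+\beta)+\delta\beta=1-\delta p_3+\theta\bigl(\delta(p_3-p_1)-\lambda p_2\bigr)=1-\delta e^{-r}.\qedhere
\]
\end{proof}

The function $x\ln(1/x)$ reaches its maximum $1/e$ only at $x=1/e$, and $p_1\ne p_2$. So~\eqref{eq:loss} shows that $R_u(\lambda)>1-1/e$ for all $\lambda>0$. In the unweighted case, therefore, the forecast always helps.

\subsection{Weighted Allocation with Bid Spikes}

The function $1-q+q\ln q$ decreases from $1$ to $1-2/e$ on $(0,1/e)$. So~\eqref{eq:Rw} is well defined, and $R_w$ is continuous.

\begin{theorem}\label{thm:algw}
For weighted instances in either order, $R_w(\lambda)$ is attainable at every $\lambda\in[0,1]$.
\end{theorem}

\begin{proof}
Only the middle range of~\eqref{eq:Rw} needs proof. Take $\theta=1/\ln(1/q)$ and $p(x)=e^{(x-1)/\theta}$. Then $p(0)=q$, $p(1-\theta)=1/e$ and $\Gamma=\theta(1-p)$. Since $\phi_i\ge\theta$, we have $\phi_iu_i\ge w_{i,j}\Gamma(z_j)$ for all $i$ and $j$. Summing over an optimal allocation shows that Lemma~\ref{lem:lin} applies with $\kappa=0$. Its coefficients lie in $[0,1]$ and satisfy $\beta=\theta(1-q)$ and $\alpha+\beta=1-\theta/e$. Using $\lambda/e=\delta(1-q+q\ln q)$, Lemma~\ref{lem:list} gives the ratio
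\[
\lambda(1-\theta/e)+\delta\theta(1-q)=\lambda-\delta\theta q\ln q=\lambda+\delta q.\qedhere
\]
\end{proof}

\subsection{Hardness of Allocation with Bid Spikes}

We begin with the example behind the threshold $\frac e{e+1}$. It assembles the items of a triangle out of forecast items.

\begin{theorem}\label{thm:iid}
Consider unweighted instances in i.i.d.\ order. If $\lambda\ge\frac e{e+1}$, no ratio above $\lambda$ is attainable. If $0<\lambda<\frac e{e+1}$, no ratio above $1-(1-\lambda)e^{s-1}$ is attainable, where $se^s=\frac\lambda{1-\lambda}$. Both bounds are strictly below $h(\lambda)$ for $0<\lambda<1$.
\end{theorem}

\begin{proof}
Fix $s\in(0,1]$, and let $n_1=\lceil ne^{-s}\rceil$. Start from $T(n,1/e)$ with its prices. Create one type for each agent, with forecast weight $1$ to that agent only.

In each round with $k>n_1$ active agents, replace the triangle's item by forecast items of mass $1/k$, one of every type. Make the items of the $k$ active types adjacent to all active agents. They have total mass $1$, so they reproduce the item they replace. Call the items of retired types \emph{spare}. A spare item has surplus $1$ per unit of mass. We denote this stationary script by $\mathcal P_s$.

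Each type has total mass $H=\sum_{k=n_1+1}^n1/k\le s\le1$, and $H\to s$. Hence $V_S=nH$, and the total spare mass is
\[
\Phi=nH-(n-n_1)=(s-1+e^{-s})n+o(n).
\]
Now add one agent of capacity $\Phi$ and price $0$, and make every spare item adjacent to it. No surplus changes, and the optimum fills all agents. By~\eqref{eq:tri},
\[
V=n+\Phi=(s+e^{-s})n+o(n),\qquad U=(1-1/e)n+\Phi+o(n)=V-n/e+o(n).
\]
So $V_S/V$ tends to $\lambda=s/(s+e^{-s})$, which is the solution of $se^s=\lambda/(1-\lambda)$. Also $U/V$ tends to $1-(1-\lambda)e^{s-1}$. For $s=1$ both limits equal $\frac e{e+1}$. The two bounds now follow from Remark~\ref{rem}. For the last claim, note that $\lambda<h(\lambda)$, and that $s>\lambda$ because $\lambda e^\lambda<\lambda/(1-\lambda)$.
\end{proof}

With weights, the spare items can be used to build a second triangle at no extra surplus.

\begin{theorem}\label{thm:hardw}
For weighted instances, even in i.i.d.\ order, no ratio above $R_w(\lambda)$ is attainable at any $\lambda\in[0,1]$.
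\end{theorem}

\begin{proof}
By Theorem~\ref{thm:iid} and Remark~\ref{rem}, it suffices to give scripts for $0<\lambda<\frac e{e+1}$. Let $q$ be as in~\eqref{eq:Rw}, with $q=1/e$ if $\lambda\le\frac{e-2}{e-1}$. Take $\mathcal P_1$, which has spare mass $\Phi=n/e+o(n)$. On new agents, take an independent triangle $T(n',q)$ with $n'/n\to\delta/\lambda$.

Consider a step of the second triangle in which the active price is $\pi<1$. Replace its item by items of total mass $1-\pi$, with weight $1/(1-\pi)$ to the active agents. These items still fill the retiring agent, and they have surplus $1$ per unit of mass. By~\eqref{eq:tri}, the total mass needed in all steps is
\[
\Psi=(1-q+q\ln q)n'+o(n).
\]

Supply this mass by raising the weights of the spare items of $\mathcal P_1$ as they arrive. When a step of the second triangle ends inside a round of $\mathcal P_1$, split that round, dividing all its items in the same proportion. The split points are deterministic, so the script remains stationary. If the spare items run out, finish with added items. Any spare items left over keep their forecast weights. The final item of the second triangle is an added item, as before.

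A raised spare item still has surplus $1$ per unit of mass. Therefore
\[
V_S=n+o(n),\qquad V=n+n',\qquad U=(1-1/e)n+qn'+\max\{\Phi,\Psi\}+o(n).
\]
Thus $V_S/V\to\lambda$, and
\[
\frac UV\ \to\ \lambda\Bigl(1-\frac1e\Bigr)+\delta q+\max\Bigl\{\frac\lambda e,\ \delta(1-q+q\ln q)\Bigr\}.
\]
If $\lambda\le\frac{e-2}{e-1}$, the maximum is $\delta(1-2/e)$ and the limit is $1-1/e$. Otherwise the two terms of the maximum are equal, and the limit is $\lambda+\delta q$.
\end{proof}

Without weights, we cannot rescale an item to match a given surplus. Instead we steer the prices of the agents in the forecast so that they have the distribution we need. Identity~\eqref{eq:count} says that there are as many forecast items as items we want to replace. Identity~\eqref{eq:mean} says that the required distribution has the correct mean, so a martingale can reach it.

\begin{theorem}\label{thm:hardu}
For unweighted instances in free order, no ratio above $R_u(\lambda)$ is attainable at any $\lambda\in[0,1]$.
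\end{theorem}

\begin{proof}
Again it suffices to give scripts for $0<\lambda<\frac e{e+1}$. All prices will lie on the grid $\{0,\frac1N,\dots,1\}$, and $o(1)$ refers to $N\to\infty$. Round $p_1,p_2,p_3$ to grid points $a<b<d$ in $(0,1)$. Define rational numbers $\lambda'$ and $\delta'=1-\lambda'$ by $\lambda'b=\delta'(d-a)$. By~\eqref{eq:count}, $\lambda'\to\lambda$.

\medskip\noindent\emph{Step 1: the law of the maximum.}
Consider a finite martingale on the grid that starts at $x>0$, rises by at most $1/N$ per step, and ends in $\{0,1\}$. Let $M_x$ be its maximum. Optional stopping gives $\Pr[M_x\ge m]=x/m$ for every grid point $m\in[x,1]$. So the law of $M_x$ depends only on $x$. For $x\in\{a,b\}$ and $y\in\{d,1\}$,
\begin{equation}\label{eq:max}
\E\bigl[M_x\mathbf 1_{M_x<y}\bigr]=\sum_{k=xN}^{yN-1}\frac x{k+1}=x\ln(y/x)+o(1).
\end{equation}
In particular, $\E[M_x]=x+x\ln(1/x)+o(1)$. For grid points $m<d$, define
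\[
\nu(m)=\Pr[M_b=m]+\frac{\delta'}{\lambda'}\Pr[M_a=m].
\]
The total mass of $\nu$ is $(1-b/d)+\frac{\delta'}{\lambda'}(1-a/d)=1$. By~\eqref{eq:max} and~\eqref{eq:mean}, its mean is $b+o(1)$. Hence we can mix $\nu$ with a point mass at $0$ or $1$, of rational weight $\eta=o(1)$, to get a distribution $\mu\ge(1-\eta)\nu$ with mean exactly $b$.

\medskip\noindent\emph{Step 2: price paths.}
For grid points $g<g'$, a \emph{climb} in $[g,g']$ moves as follows. From $x\in(g,g')$, it goes to $x+1/N$ with probability $(x-g)/(x+1/N-g)$, and to $g$ otherwise. It stays put at $g$ and at $g'$. This is a martingale, and it reaches $\{g,g'\}$ within $N$ steps.

The distributions on the grid with mean $b$ form a rational polytope, whose vertices are supported on at most two points. Write $\mu$ as a rational mixture of these vertices. We define two kinds of random path $X_0,\dots,X_{2N}$.
\begin{itemize}
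\item A \emph{planned} path starts at $b$ and samples a vertex from the mixture. For $N$ steps it climbs between the two points of that vertex, or stays at $b$ if the vertex is a point mass. Thus $X_N$ has law $\mu$. It then climbs in $[0,1]$ for $N$ steps.
\item An \emph{unplanned} path starts at $a$ and climbs in $[0,1]$.
\end{itemize}
Both are martingales of the kind considered in Step 1.

\medskip\noindent\emph{Step 3: one batch.}
A \emph{batch} has $\lambda'n$ planned agents and $\delta'n$ unplanned agents, all of capacity $1$. All path probabilities are rational. So we can choose $n$ and, for each kind, a multiset with one path per agent that realizes the path distribution exactly. Deal these paths uniformly at random to the agents of that kind, and let $X_\ell$ be an agent's price at step $\ell$. Given all prices up to step $\ell$, an agent's path is uniform among the paths in its multiset that share its prefix. Hence the prices jointly form a martingale.

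For each agent, let $m$ be the maximum of its path, and $\ell$ the first step at which the path equals $m$. Create an added item of mass $1$ at step $\ell$, adjacent to all agents of the batch whose price is then $m$. Call it an \emph{$m$-item}. The number of $m$-items at step $\ell$ is deterministic, so the items reveal nothing beyond the current prices. Giving each item to the agent it was created for fills the batch.

For each $m<d$, the batch has exactly $\lambda'n\,\nu(m)$ $m$-items over all its steps. An $m$-item has surplus $1-m$. By Step 1 and~\eqref{eq:loss}, the cost of a batch is
\[
\lambda'n\bigl(b+1-\E[M_b]\bigr)+\delta'n\bigl(a+1-\E[M_a]\bigr)=\bigl(1-\delta p_3+o(1)\bigr)n.
\]

\medskip\noindent\emph{Step 4: the pipeline.}
Take $K>2N$ independent batches and rounds $\tau=1,\dots,K+2N$. In round $\tau$, batch $k$ is at step $\tau-k$. Before step $0$ and after step $2N$, a batch has constant prices and no items. For each planned agent, create a type adjacent only to that agent. One forecast item of that type, with mass $1$, arrives in the round when the agent's batch is at step $N$.

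In all but $4N$ rounds there is a batch at each of the steps $0,\dots,2N$. Such a round contains exactly $\lambda'n\,\nu(m)$ $m$-items for each $m<d$. It also contains $\lambda'n\,\mu(m)$ forecast items whose agent currently has price $m$. For each $m<d$, pair as many of these forecast items as possible with $m$-items, by a rule that depends only on the current prices.

In each pair, delete the $m$-item and add its edges to the forecast item. All neighbors of the merged item have price $m$, so it has the same surplus as the deleted item. It can also take that item's place in the optimum.

At most $\eta n$ forecast items remain unpaired in such a round, and at most $n$ in any other round. Each has surplus at most $1$. Therefore
\[
V=Kn,\qquad V_S=\lambda'Kn,\qquad U\le\bigl(1-\delta p_3+o(1)+\eta\bigr)Kn+4Nn.
\]
Take $K=N^2$ and let $N\to\infty$. Then $V_S/V\to\lambda$ and $U/V\le R_u(\lambda)+o(1)$, so Remark~\ref{rem} completes the proof.
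\end{proof}

\section{Weighted Allocation with Traffic Spikes Alone}

We finally return to the adversary of~\cite{EKM}, who only adds items, and we keep our measure of accuracy. For $x,y,\theta,y_1,y_2\in[0,1]$, define
\[
v(x,y)=x+y(1-e^{x-1}),\qquad
J(\theta,y_1,y_2)=\lambda\,v(1-\theta y_1,y_1)+\delta\,v(\theta(1-y_2),y_2),
\]
and let $R_0(\lambda)=\max_\theta\min_{y_1,y_2}J$. This is a continuous function of $\lambda$.

\begin{theorem}\label{thm:add}
For weighted instances without raised bids, in either order, the largest ratio attainable at $\lambda$ is $R_0(\lambda)$. It equals $\lambda$ if and only if $\lambda\ge4/5$.
\end{theorem}

The theorem follows from the next three lemmas.

\begin{lemma}\label{lem:45}
$R_0(\lambda)=\lambda$ for $\lambda\ge4/5$, and $R_0(\lambda)>\lambda$ for $\lambda<4/5$.
\end{lemma}

\begin{proof}
At $\theta=0$ the minimum of $J$ is $\lambda$. Since $1-e^{-\theta/2}\le\theta/2$, we have $J(\theta,\frac12,0)\le\lambda+\theta(1-5\lambda/4)$. This gives the first claim. For small $\theta$ and all $y$,
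\[
v(1-\theta y,y)\ge1-\theta y(1-y)-\theta^2/2\ge1-\theta/4-\theta^2/2,
\qquad v(\theta(1-y),y)\ge\theta.
\]
So $J\ge\lambda+\theta(1-5\lambda/4)-\theta^2/2$, which gives the second claim.
\end{proof}

\begin{lemma}
Without raised bids, $R_0(\lambda)$ is attainable at $\lambda$ in free order.
\end{lemma}

\begin{proof}
Let $\mathcal X\subseteq[0,1]^Y$ be the compact convex set of vectors $x$ that arise from reservations. Let $s\in\mathcal X$ come from an optimal allocation of $L$. In an optimal allocation of $I$, let $t_j$ and $y_j$ be the fractions of $c_j$ used by list items and by other items. No bids are raised, so $t\in\mathcal X$.

Reserve some $x\in\mathcal X$ and use $p(z)=e^{z-1}$, so that $\Gamma=1-p$. The items outside $L$ have $\phi_i=1$, which gives $\sum_i\phi_iu_i\ge\sum_jc_jy_j\Gamma(z_j)$. By Lemma~\ref{lem:pour},
\[
\Alg\ge\sum_jc_j\bigl(x_j+y_j\Gamma(x_j)\bigr)=\sum_jc_j\,v(x_j,y_j).
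\]

Let $\theta$ attain the maximum in $R_0(\lambda)$. Define $\alpha$ and $\beta$ by
\[
\beta=\min_yv(\theta(1-y),y),\qquad\alpha+\beta=\min_yv(1-\theta y,y).
\]
Then $\alpha\lambda+\beta=R_0(\lambda)$ and $0\le\beta\le\theta$. Also $0\le\alpha\le1-\theta$, because the first arguments of $v$ differ by $1-\theta$ and $0\le\partial v/\partial x\le1$. We claim that
\[
v\bigl((1-\theta)s_j+\theta t_j,\ y_j\bigr)\ge\alpha s_j+\beta(t_j+y_j)
\qquad\text{whenever }0\le y_j\le1-t_j.
\]
The left side is linear in $y_j$ and concave in $s_j$. For $y_j=0$ the claim follows from the bounds on $\alpha$ and $\beta$. For $y_j=1-t_j$ and $s_j\in\{0,1\}$ it follows from their definitions. This proves the claim.

The function $\sum_jc_j\bigl(v(x_j,y_j)-\beta(t_j+y_j)\bigr)$ is concave in $x\in\mathcal X$. It is affine in $(t,y)$ on the compact convex set $\{t\in\mathcal X,\ 0\le y\le1-t\}$. By the claim, for each $(t,y)$ the choice $x=(1-\theta)s+\theta t$ makes it at least $\alpha\Opt(L)$. By the minimax theorem, a single $x$ does so for all $(t,y)$. Reserving this $x$ gives $\Alg\ge\alpha\Opt(L)+\beta\Opt(I)$, and Lemma~\ref{lem:list} applies.
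\end{proof}

\begin{lemma}
Without raised bids, no ratio above $R_0(\lambda)$ is attainable at $\lambda$, even in i.i.d.\ order.
\end{lemma}

\begin{proof}
Let $0<\lambda<4/5$. The function $J$ is concave in $\theta$. It is convex in $(y_1,y_2)$, because $ye^{-\theta y}$ is concave on $[0,1]$. So it has a saddle point $(\theta,y_1,y_2)$. By Lemma~\ref{lem:45}, $\theta>0$. At $\theta=1$ the only minimizer is $y_1=y_2=1$, and $J(\cdot,1,1)$ is strictly decreasing, so $\theta<1$. Put
\[
x_1=1-\theta y_1,\qquad x_2=\theta(1-y_2),\qquad q_k=y_ke^{x_k-1}<1\quad(k=1,2).
\]
The condition $\partial J/\partial\theta=0$ reads
\begin{equation}\label{eq:foc}
\lambda y_1(1-q_1)=\delta(1-y_2)(1-q_2).
\end{equation}

Take groups $Y_1$ and $Y_2$ of $\lfloor\lambda n\rfloor$ and $\lfloor\delta n\rfloor$ agents of capacity $1$. There is one type, with weight $1$ to $Y_1$ and weight $(1-q_1)/(1-q_2)$ to $Y_2$. Mass $|Y_1|$ of this type arrives in the first round, so $V_S\ge|Y_1|$. Then, for each $k$, choose a uniformly random subset of $Y_k$ of size $\lfloor y_k|Y_k|\rfloor$, and run a triangle with parameter $e^{x_k-1}$ on it. The triangles fill the chosen agents. By~\eqref{eq:foc}, the forecast mass fills the others, up to $O(1)$. Thus $V=n-O(1)$.

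After the first round, use the triangle prices on the chosen agents and price $0$ on the others. In the first round, use the expectations of these prices, which are $q_k+o(1)$ on $Y_k$. The forecast mass then has surplus $\lambda(1-q_1)n+o(n)$. By~\eqref{eq:tri}, the remaining cost per agent of $Y_k$ tends to
\[
y_k-q_k(1-x_k)=v(x_k,y_k)-x_k(1-q_k).
\]
By~\eqref{eq:foc}, we have $\lambda x_1(1-q_1)+\delta x_2(1-q_2)=\lambda(1-q_1)$. Adding up,
\[
U/V\ \to\ \lambda v(x_1,y_1)+\delta v(x_2,y_2)=R_0(\lambda).
\]
The script is stationary, so Remark~\ref{rem} gives the lemma for $\lambda<4/5$. Since $R_0(4/5)=4/5$, letting $\lambda\uparrow4/5$ and padding gives it for $\lambda\ge4/5$.
\end{proof}

\end{document}
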